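# High-dimensional covariance estimation by $\ell_1$-penalized log-determinant divergence: beyond the maximum degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ i.i.d. copies of a random vector $X\in\mathbb R^p$, we consider estimating its concentration matrix by the $\ell_1$-penalized log-determinant program, or graphical Lasso. Ravikumar, Wainwright, Raskutti and Yu showed that, under an incoherence condition and sub-Gaussian tails, this estimator selects no false edges and has elementwise error $O(\sqrt{\log p/n})$ once $n=\Omega(d^2\log p)$, where $d$ is the maximum degree. Our first result shows that, with the same assumptions and tuning, $d$ can be replaced by an *effective degree* $D\le d$ determined by the short paths and cycles of the graph. We have $D\le3$ for forests, outerplanar graphs, graphs of large constant girth, and random graphs whose degrees grow as a small power of $p$. On these graphs $n=\Omega(\log p)$ samples suffice, where the earlier requirement can be polynomial in $p$. Our second result is a converse. There are incoherent Gaussian models with bounded constants on which, when $n\le c\,d^2\log p$, every regularization parameter gives a false edge or an error of constant order. Thus the quadratic dependence on $D$ cannot be improved.

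## 1 Introduction

When the number of variables $p$ is comparable to or larger than the sample size $n$, a covariance matrix can be estimated well only under structural assumptions. A common assumption is sparsity of the concentration matrix $\Theta^*=(\Sigma^*)^{-1}$, whose support is the conditional independence graph when the data are Gaussian. The standard estimator minimizes a log-determinant loss with an $\ell_1$ penalty [2, 7, 13]. Rothman et al. [12] obtained its rate in Frobenius norm, and Meinshausen [10] showed that it need not recover the graph without further conditions.

Ravikumar, Wainwright, Raskutti and Yu [11] identified such a condition, an incoherence property of the Hessian of the loss. Their main theorem gives an elementwise error bound and excludes false edges. For sub-Gaussian data it requires $n=\Omega(d^2\log p)$, so a single vertex of degree $\sqrt p$ takes it out of the high-dimensional regime. They asked whether the factor $d^2$ is needed, and whether a converse holds. Graczyk et al. [8] sharpened the constants and the incoherence condition, and Loh and Wainwright [9] dispensed with incoherence by using nonconvex penalties. To our knowledge, the factor $d^2$ has remained in all such guarantees for the log-determinant estimator.

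Large degrees are less of an obstacle for other methods. The CLIME estimator of Cai, Liu and Luo [3] has an elementwise bound with no degree condition when the rows of $\Theta^*$ are bounded in $\ell_1$-norm. It controls false edges through an added thresholding step. Anandkumar et al. [1] introduced local separators and used them to analyze conditional covariance tests in walk-summable models. On the computational side, Fattahi and Sojoudi [6] gave a closed form for the graphical Lasso when the thresholded sample covariance is acyclic, and an approximate form when its cycles are long.

In this paper we show that the unmodified log-determinant estimator is also insensitive to large degrees, unless they come with many short cycles. Our first result replaces $d$ in the main theorem of [11] by an effective degree $D\le d$, for every tail behavior allowed there. The existing proof cannot give this, because it needs the error to be small in $\ell_\infty$-operator norm. When $n\ll d^2\log p$, the penalty can erase many weak edges at one vertex, and that norm is then of constant order. We show instead that the Taylor remainder, which is no longer negligible, is nearly diagonal in suitable coordinates. A diagonal remainder does not affect dual feasibility. Our second result shows that for general graphs $d^2\log p$ samples are necessary, even with oracle tuning.

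Section 2 sets up the problem and defines the effective degree. Section 3 states the results and their consequences. Section 4 contains the proofs, with some technical steps in the appendices.

**Notation.** For a matrix $A$, we write $\|A\|_\infty=\max_{i,j}|A_{ij}|$. The largest absolute row sum, largest absolute column sum, spectral norm and Frobenius norm are $|||A|||_\infty$, $|||A|||_1$, $|||A|||_2$ and $|||A|||_F$. We often use
$$\|ABC\|_\infty\le|||A|||_\infty\|B\|_\infty|||C|||_1,\qquad |||A|||_2^2\le|||A|||_1|||A|||_\infty .$$
The diagonal and off-diagonal parts of $A$ are $A_{\rm diag}$ and $A_{\rm off}$. We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $e_i$ for the standard basis vectors, and $\mathbf 1$ for the all-ones vector.

## 2 Background and problem set-up

Let $X\in\mathbb R^p$ have mean zero and covariance $\Sigma^*\succ0$. The graph $G$ of $\Theta^*$ has vertex set $V=\{1,\dots,p\}$ and edge set $E(\Theta^*)=\{(i,j):i\ne j,\ \Theta^*_{ij}\ne0\}$. Let $S\subseteq V\times V$ be the support of $\Theta^*$, including the diagonal. As in [11], $d$ is the largest number of nonzero entries in a row of $\Theta^*$.

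### 2.1 The log-determinant estimator

Given the sample covariance $\widehat\Sigma=n^{-1}\sum_{k=1}^nX^{(k)}(X^{(k)})^T$ and a parameter $\lambda>0$, the estimator is
$$\widehat\Theta=\arg\min_{A\succ0}\big\{\langle\widehat\Sigma,A\rangle-\log\det A+\lambda\|A\|_{1,\rm off}\big\},\qquad \|A\|_{1,\rm off}=\sum_{i\ne j}|A_{ij}|.\tag{1}$$
If $\widehat\Sigma$ has positive diagonal, then by [11, Lemma 3] the minimizer exists, is unique, and is characterized by
$$\widehat\Theta^{-1}=\widehat\Sigma+\lambda Z\quad\text{for some } Z\in\partial\|\widehat\Theta\|_{1,\rm off}.\tag{2}$$

### 2.2 Tail conditions

Following [11], the tail condition $\mathcal T(f,v_*)$ means that
$$\mathbb P\big[|\widehat\Sigma_{ij}-\Sigma^*_{ij}|\ge\delta\big]\le1/f(n,\delta)\quad\text{for all } i,j \text{ and all } \delta\in(0,1/v_*].$$
Fix $\tau>2$. We call $\delta\in(0,1/v_*]$ *admissible* if $f(n,\delta)\ge p^\tau$. For such $\delta$, a union bound shows that $W=\widehat\Sigma-\Sigma^*$ satisfies
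$$\mathbb P[\|W\|_\infty\le\delta]\ge1-p^{2-\tau}.\tag{3}$$

Lemmas 1 and 2 of [11] give two examples. If each $X_i/\sqrt{\Sigma^*_{ii}}$ is sub-Gaussian with parameter $\sigma$ and $n>2\log(4p^\tau)$, then
$$\delta=8\sqrt2\,(1+4\sigma^2)\max_i\Sigma^*_{ii}\,\sqrt{\log(4p^\tau)/n}\tag{4}$$
is admissible. If these variables have $4m$-th moments at most $K_m$, then
$$\delta=C_m\max_i\Sigma^*_{ii}\,\sqrt{p^{\tau/m}/n}\tag{5}$$
is admissible, where $C_m$ depends only on $m$ and $K_m$.

### 2.3 Effective degree

For a graph $H$, let $\omega(H)$ be the least $k$ such that the edges of $H$ can be oriented with all out-degrees at most $k$.

**Definition 1.** Fix an integer $r\ge3$.

- For distinct vertices $a,b$, an *$r$-separator* is a subset of $V\setminus\{a,b\}$ that meets every path from $a$ to $b$ of length between $2$ and $r$. Let $\eta_r$ be the least $k$ such that every pair has an $r$-separator of size at most $k$.
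- Let $G_r$ be the subgraph formed by the edges that lie on a cycle of length at most $r$.

The *effective degree at range $r$* is $D_r=1+\max\{\eta_r,\ \omega(G_r)\}$.

The number $\eta_r$ is a variant of the local separation parameter of [1], in which adjacent pairs are also counted. The effective degree is nondecreasing in $r$. It never exceeds $d$, because the neighbors of $a$ other than $b$ form an $r$-separator.

Orientations enter through one inequality. If $A$ is symmetric, has zero diagonal, and is supported on the edges of $H$, then
$$|||A|||_2\le2\sqrt{\omega(H)\,\|A\|_\infty\,|||A|||_\infty}.\tag{6}$$
Indeed, an optimal orientation gives $A=B+B^T$ with $|||B|||_\infty\le\omega(H)\|A\|_\infty$ and $|||B|||_1\le|||A|||_\infty$.

## 3 Main results and some consequences

We first recall the assumptions of [11]. We then state the upper bound, illustrate it on several graph classes, and state the converse. The section ends with consequences for model selection and for other norms.

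### 3.1 Conditions on covariance and Hessian

Let $\Gamma^*=\Sigma^*\otimes\Sigma^*$, and put $K_\Sigma=|||\Sigma^*|||_\infty$ and $K_\Gamma=|||(\Gamma^*_{SS})^{-1}|||_\infty$.

**Assumption 1.** For some $\alpha\in(0,1]$, we have $|||\Gamma^*_{S^cS}(\Gamma^*_{SS})^{-1}|||_\infty\le1-\alpha$.

In matrix form, Assumption 1 and the definition of $K_\Gamma$ say that every matrix $Y$ supported on $S$ satisfies
$$\|(\Sigma^*Y\Sigma^*)_{S^c}\|_\infty\le(1-\alpha)\|(\Sigma^*Y\Sigma^*)_S\|_\infty,\qquad \|Y\|_\infty\le K_\Gamma\|(\Sigma^*Y\Sigma^*)_S\|_\infty.\tag{7}$$

We also use $K_\Theta=|||\Theta^*|||_\infty$ and the condition number $\kappa=K_\Sigma K_\Theta$. The next lemma, proved in Appendix A, shows that these bring no new assumption.

**Lemma 1.** We have $K_\Theta\le K_\Sigma K_\Gamma$, and hence $1\le\kappa\le K_\Sigma^2K_\Gamma$. Under Assumption 1, we also have $K_\Gamma\le K_\Theta^2$.

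From now on, we set
$$h=\big\lceil5\kappa\log(64\kappa^2/\alpha)\big\rceil,\qquad r=2h+2,\qquad D=D_r.\tag{8}$$
By *bounded scaling* we mean that $K_\Sigma$, $K_\Gamma$ and $1/\alpha$ stay bounded as $(n,p,d)$ grow. This is the regime in which [11] summarizes its rates. In it, the range $r$ is bounded by a constant independent of $p$ and $d$.

### 3.2 Rates in elementwise $\ell_\infty$-norm

**Theorem 1.** Suppose that Assumption 1 and the tail condition $\mathcal T(f,v_*)$ hold. Let $\delta$ be admissible, and let $\widehat\Theta$ solve (1) with $\lambda=8\delta/\alpha$. If
$$\Big(1+\frac8\alpha\Big)^2\,\delta\,\min\Big\{\frac{100\,\kappa^3(D+\kappa^2)}{K_\Sigma},\ \ 2dK_\Sigma K_\Gamma\Big\}\le1,\tag{9}$$
then the following hold with probability at least $1-p^{2-\tau}$.

(a) The elementwise errors satisfy
$$\|(\widehat\Theta-\Theta^*)_{\rm off}\|_\infty\le2(1+8/\alpha)K_\Gamma\,\delta,\qquad \|(\widehat\Theta-\Theta^*)_{\rm diag}\|_\infty\le2(1+8/\alpha)K_\Theta^2\,\delta.$$
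If the second term attains the minimum in (9), then $K_\Theta^2$ may be replaced by $K_\Gamma$.

(b) We have $E(\widehat\Theta)\subseteq E(\Theta^*)$. Every edge with $|\Theta^*_{ij}|>2(1+8/\alpha)K_\Gamma\delta$ is selected, with the correct sign.

(c) We have $|||\widehat\Theta|||_\infty\le2K_\Theta$.

For comparison, the proof of [11, Theorem 1] requires
$$6(1+8/\alpha)^2\,\delta\,d\,\max\{K_\Sigma K_\Gamma,\ K_\Sigma^3K_\Gamma^2\}\le1.$$
(The printed statement has only the first power of $1+8/\alpha$; the need for an additional factor is noted in [8].) The contribution of Theorem 1 is the first term in (9), which does not involve $d$. The second term is included so that Theorem 1 contains the earlier result on every instance. We claim no novelty for it, and refer to [8] for refinements of the constants.

#### 3.2.1 Exponential-type tails

**Corollary 1.** Suppose that Assumption 1 holds and that each $X_i/\sqrt{\Sigma^*_{ii}}$ is sub-Gaussian with parameter $\sigma$. The conclusions of Theorem 1 hold with $\delta$ as in (4), provided that
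$$n\ge C(1+4\sigma^2)^2(1+8/\alpha)^4\kappa^6(D+\kappa^2)^2\log(4p^\tau),$$
where $C$ is a universal constant.

*Proof.* Substitute (4) into (9), and use $\max_i\Sigma^*_{ii}\le K_\Sigma$. ∎

Under bounded scaling, $n=\Omega(D^2\log p)$ samples therefore give no false edges and $\|\widehat\Theta-\Theta^*\|_\infty=O(\sqrt{\log p/n})$.

#### 3.2.2 Polynomial-type tails

**Corollary 2.** Suppose that Assumption 1 holds and that each $X_i/\sqrt{\Sigma^*_{ii}}$ has $4m$-th moment at most $K_m$. The conclusions of Theorem 1 hold with $\delta$ as in (5), provided that
$$n\ge10^4C_m^2(1+8/\alpha)^4\kappa^6(D+\kappa^2)^2p^{\tau/m}.$$

*Proof.* Substitute (5) into (9) in the same way. ∎

### 3.3 Illustration of the effective degree

The following bounds are proved in Appendix B.

**Proposition 1.** Fix $r\ge3$.

(a) If all vertices but one have at most $k$ neighbors, then $D_r\le k+1$.

(b) If $G$ is outerplanar, then $D_r\le3$.

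(c) If each vertex is incident to at most $k\ge1$ edges of $G_{2r}$, then $D_r\le k+1$. In particular, $D_r\le2$ for forests and for graphs of girth greater than $2r$.

(d) If $G$ is an Erdős–Rényi graph with edge probability $c/p$, where $1\le c\le p^{1/(5r)}$, then $D_r\le3$ with probability tending to one.

In each case $d$ can grow polynomially in $p$ while $D_r$ stays bounded. Under bounded scaling, the sufficient sample size then drops from a power of $p$ to $\log p$. This agrees with the star-graph simulations in [11, Section 5.4]. There $d=\lceil0.1p\rceil$, yet the elementwise rate sets in at a fixed value of $n/\log p$.

Bounded scaling is possible on every graph. For example, take $\Theta^*=I-A$, where $A$ has zero diagonal and $|||A|||_\infty\le1/5$. If $Y$ is supported on $S$ and $L=\Sigma^*Y\Sigma^*$, then $(\Theta^*L\Theta^*)_{S^c}=0$ gives $\|L_{S^c}\|_\infty\le\frac{11}{25}\|L\|_\infty$. Hence Assumption 1 holds with $\alpha=1/2$, while $K_\Sigma\le5/4$ and $K_\Gamma\le36/25$. Theorem 1 itself requires neither diagonal dominance nor walk-summability.

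### 3.4 A converse

The next result shows that some restriction on the graph is unavoidable.

**Theorem 2.** There are universal constants $c,C>0$ with the following property. For all integers $d\ge C$ and $p\ge5d$, there is a Gaussian model with at most $d$ nonzero entries in each row of $\Theta^*$, and with
$$K_\Sigma\le C,\qquad K_\Gamma\le16,\qquad \alpha=1/2,\qquad D\ge d/4,$$
for which the following holds. If $C\log p\le n\le c\,d^2\log p$, then with probability at least $1-3/p$, simultaneously for all $\lambda>0$:

(a) if $\lambda\le c$, then $E(\widehat\Theta)\not\subseteq E(\Theta^*)$;

(b) if $E(\widehat\Theta)\subseteq E(\Theta^*)$, then $\|\widehat\Theta-\Theta^*\|_\infty\ge c$.

Thus $D^2$ in Corollary 1 cannot be replaced by $o(D^2)$, and $d^2$ in [11, Theorem 1] cannot be replaced by $o(d^2)$ over all graphs. The limitation belongs to the estimator. By Lemma 1, the degree-free bound for CLIME [3] applies to these models.

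### 3.5 Model selection consistency

The question about $d^2$ was raised in [11] for exact recovery, where the sufficient sample size is of order $(d^2+\theta_{\min}^{-2})\log p$. Here $\theta_{\min}$ is the least value of $|\Theta^*_{ij}|$ over the edges. Lemma 1 gives
$$(d-1)\,\theta_{\min}\le K_\Theta\le K_\Sigma K_\Gamma.$$
Under bounded scaling we therefore have $d^2=O(\theta_{\min}^{-2})$, and $n=\Omega(\theta_{\min}^{-2}\log p)$ samples give exact signed recovery on every graph. The degree matters at smaller sample sizes, where some edges are too weak to detect and the aim is to find the others without false selections. Theorems 1 and 2 address that regime.

### 3.6 Rates in Frobenius and spectral norm

**Corollary 3.** In the setting of Theorem 1, put $\nu=2(1+8/\alpha)K_\Theta^2\delta$ and $\rho=\min\{3K_\Theta,\ d\nu\}$. With probability at least $1-p^{2-\tau}$,
$$|||\widehat\Theta-\Theta^*|||_F^2\le p\,\nu\rho,\qquad |||\widehat\Theta-\Theta^*|||_2\le\nu+2\sqrt{\omega(G)\,\nu\rho}.$$

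*Proof.* By Theorem 1 and Lemma 1, the error is supported on $S$, has entries at most $\nu$ in absolute value, and has absolute row sums at most $\rho$. This gives the first bound. For the second, apply (6) to the off-diagonal part. ∎

For sub-Gaussian models on forests or outerplanar graphs under bounded scaling, the spectral error is thus
$$O\big(\min\{\sqrt{d\log p/n},\ (\log p/n)^{1/4}\}\big),$$
compared with $O(d\sqrt{\log p/n})$ in terms of the degree in [11]. It tends to zero whenever $\log p=o(n)$, whatever the degrees.

## 4 Proofs of main results

We prove Theorem 1 by the primal-dual witness method of [11], with a continuity argument in place of the fixed point argument used there. We drop the stars from $\Sigma^*$ and $\Theta^*$.

### 4.1 Primal-dual witness path

In Sections 4.1–4.3 we work on the event $\|W\|_\infty\le\delta$ of (3), and the argument is deterministic. Dividing $\Sigma,\widehat\Sigma,\lambda,\delta$ by $K_\Sigma$ leaves $\alpha$, $\kappa$, condition (9) and the conclusions unchanged. So we assume $K_\Sigma=1$. By Lemma 1,
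$$|||\Theta|||_\infty=\kappa,\qquad I\preceq\Theta\preceq\kappa I,\qquad \kappa\le K_\Gamma\le\kappa^2.$$

Put $\epsilon=\lambda+\delta=(1+8/\alpha)\delta$. Condition (9) implies one of the following, according to which term attains the minimum:
$$\text{(A)}\quad\kappa^3(D+\kappa^2)\epsilon\le\alpha/800,\qquad\qquad\text{(B)}\quad dK_\Gamma\epsilon\le\alpha/16.$$
In both cases $\delta<1/\kappa\le\min_i\Sigma_{ii}$, so $\widehat\Sigma$ has positive diagonal.

For $t\in[0,1]$, define
$$g_t(A)=\langle\Sigma+tW,A\rangle-\log\det A+t\lambda\|A\|_{1,\rm off},\qquad \widetilde\Theta_t=\arg\min_{A\succ0,\ A_{S^c}=0}g_t(A).$$

**Lemma 2.** The minimizer $\widetilde\Theta_t$ exists, is unique, and is continuous in $t$. Moreover, $\widetilde\Theta_0=\Theta$.

*Proof.* Choose $s\in(0,1]$ with $s\|\widehat\Sigma\|_\infty\le\lambda$. Then
$$g_1(A)\ge\langle(1-s)\widehat\Sigma+s\widehat\Sigma_{\rm diag},A\rangle-\log\det A,$$
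and the matrix in the inner product is positive definite. Since $g_t=(1-t)g_0+tg_1$, there is $c>0$ such that $g_t(A)\ge c\operatorname{tr}A-\log\det A$ for all $t$. The right side has compact sublevel sets in the positive definite cone, and $g_t(\Theta)$ is bounded in $t$. So minimizers exist and lie in a fixed compact set. Strict convexity gives uniqueness, and joint continuity of $g_t(A)$ then gives continuity in $t$. Finally, $\nabla g_0(\Theta)=0$. ∎

Fix $t\in(0,1]$, and write
$$\widetilde\Theta=\widetilde\Theta_t,\quad \widetilde\Sigma=\widetilde\Theta^{-1},\quad \Delta=\widetilde\Theta-\Theta,\quad F=\widetilde\Sigma-\Sigma,\quad \mu=\|F\|_\infty,\quad N=\Delta\widetilde\Sigma\Delta\succeq0.$$
Direct multiplication gives the identities
$$\Delta=-\Theta F\widetilde\Theta,\qquad \widetilde\Sigma\Delta=-F\Theta,\qquad F\Delta=-\Sigma N,\qquad F=-\Sigma\Delta\Sigma+\Sigma N\Sigma.\tag{10}$$
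Optimality of $\widetilde\Theta$ means that $F_S=t(W+\lambda Z)_S$ for some $Z\in\partial\|\widetilde\Theta\|_{1,\rm off}$. Since $\lambda-\delta\ge\frac79\epsilon$, it follows that
$$\|F_S\|_\infty\le t\epsilon,\qquad F_{ak}\widetilde\Theta_{ak}\ge\tfrac79t\epsilon\,|\widetilde\Theta_{ak}|\quad\text{for all }a\ne k.\tag{11}$$
If $\|(F-W)_{S^c}\|_\infty\le\lambda$ at $t=1$, then $\widetilde\Theta_1$ satisfies (2), and so $\widetilde\Theta_1=\widehat\Theta$.

### 4.2 Auxiliary results

We first give a criterion for dual feasibility. We then show that, in case (A), three a priori bounds on the witness imply strictly better versions of themselves.

#### 4.2.1 Sufficient conditions for strict dual feasibility

**Lemma 3 (Strict dual feasibility).** Suppose that $F=-\Sigma Y\Sigma+R$, where $Y$ is supported on $S$ and $\|R\|_\infty\le\alpha\mu/8$. Then
$$\mu\le t\epsilon,\qquad \|Y\|_\infty\le\tfrac98K_\Gamma t\epsilon,\qquad \|(F-tW)_{S^c}\|_\infty<t\lambda.$$

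*Proof.* By (11), $\|(\Sigma Y\Sigma)_S\|_\infty\le t\epsilon+\alpha\mu/8$. The first part of (7) then gives
$$\|F_{S^c}\|_\infty\le(1-\alpha)t\epsilon+\alpha\mu/4.$$
If $\mu>t\epsilon$, then $\mu=\|F_{S^c}\|_\infty\le(1-3\alpha/4)\mu$, which is impossible. So $\mu\le t\epsilon$, and the second part of (7) bounds $Y$. Finally,
$$\|(F-tW)_{S^c}\|_\infty\le t\big[(1-3\alpha/4)(\lambda+\delta)+\delta\big]\le(1-\alpha/2)t\lambda.\qquad∎$$

The matrix $Y$ need not equal $\Delta$. Since $S$ contains the diagonal, $Y$ can absorb $N_{\rm diag}$, and only $N_{\rm off}$ has to be small.

For the rest of Section 4.2, we assume (A) and the a priori bounds
$$\mu\le2\epsilon,\qquad |||\widetilde\Theta|||_\infty\le2\kappa,\qquad \widetilde\Theta\succeq\tfrac14I.\tag{H}$$
In particular, $|||\Delta|||_\infty\le3\kappa$.

#### 4.2.2 Control of remainder term

**Lemma 4 (The remainder is nearly diagonal).** We have $\|N_{\rm off}\|_\infty\le\alpha\mu/8$.

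*Proof.* By (10), $\|\widetilde\Sigma\Delta\|_\infty\le\kappa\mu$. Hence $N_{aa}\le3\kappa^2\mu$ for every $a$.

Fix $a\ne b$, and put $u=\Delta e_a$ and $v=\Delta e_b$. Let $T$ consist of $a$, $b$ and a smallest $r$-separator for them, so that $|T|\le D+1\le2D$. Let $U=V\setminus T$ and $J=\widetilde\Theta_{UU}$. The block inversion formula gives
$$N_{ab}=u^T\widetilde\Sigma v=(\widetilde\Sigma u)_T^T\,(\widetilde\Sigma_{TT})^{-1}(\widetilde\Sigma v)_T+u_U^TJ^{-1}v_U.\tag{12}$$
The same formula with two equal vectors shows that $u_U^TJ^{-1}u_U\le N_{aa}$ and $v_U^TJ^{-1}v_U\le N_{bb}$.

Since $(\widetilde\Sigma_{TT})^{-1}\preceq2\kappa I$, the first term of (12) has absolute value at most
$$2\kappa\cdot2D\,(\kappa\mu)^2\le8D\kappa^3\epsilon\,\mu\le\alpha\mu/100.$$

For the second term we use polynomial approximation of the inverse, as in [5]. Let $Q=I-J/(2\kappa)$. Then $0\preceq Q\preceq(1-\frac1{8\kappa})I$, and
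$$J^{-1}=\frac1{2\kappa}\sum_{j=0}^{r-2}Q^j+J^{-1/2}Q^{r-1}J^{-1/2}.$$
The vectors $u_U$ and $v_U$ are supported on neighbors of $a$ and of $b$, respectively. A walk of length at most $r-2$ inside $U$ between these supports would yield a path from $a$ to $b$, of length between $2$ and $r$, that avoids the separator. Hence $u_U^TQ^jv_U=0$ for $j\le r-2$. By the Cauchy–Schwarz inequality and (8),
$$|u_U^TJ^{-1}v_U|\le e^{-(r-1)/(8\kappa)}\sqrt{N_{aa}N_{bb}}\le3\kappa^2\mu\,e^{-h/(5\kappa)}\le3\alpha\mu/64.$$
The two bounds sum to at most $\alpha\mu/8$. ∎

By (10) and Lemma 4, we may apply Lemma 3 with
$$Y=\Delta-N_{\rm diag},\qquad R=\Sigma N_{\rm off}\Sigma.$$
Using also $\Delta=-\Theta F\widetilde\Theta$ and (A), we obtain
$$\mu\le t\epsilon,\qquad \|\Delta_{\rm off}\|_\infty\le\|Y\|_\infty\le\tfrac98K_\Gamma t\epsilon,\qquad \|\Delta\|_\infty\le\nu:=2\kappa^2\epsilon\le\tfrac1{800}.\tag{13}$$

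#### 4.2.3 Control of row sums

**Lemma 5.** We have $|||\widetilde\Theta|||_\infty<2\kappa$.

*Proof.* Fix $a$. By (10), Lemma 4 and (13),
$$(F\Delta)_{aa}=-\Sigma_{aa}N_{aa}-(\Sigma N_{\rm off})_{aa}\le t\epsilon/8.$$
On the other hand, (11) and (13) give
$$(F\Delta)_{aa}=\sum_kF_{ak}\Delta_{ak}\ge t\epsilon\Big(\frac79\sum_{k\ne a}|\widetilde\Theta_{ak}|-\sum_{k\ne a}|\Theta_{ak}|-\nu\Big).$$
Combining the two,
$$\sum_k|\widetilde\Theta_{ak}|\le\Theta_{aa}+\nu+\frac97\Big(\sum_{k\ne a}|\Theta_{ak}|+\nu+\frac18\Big)\le\frac97\kappa+\frac15<2\kappa.\qquad∎$$

#### 4.2.4 Control of the smallest eigenvalue

The error $\Delta$ need not be small in spectral norm, so a perturbation bound alone does not suffice. Put $\gamma=1/(16\kappa^2)$. Call an edge $\{a,k\}$ a *weak bridge* if it is not in $G_r$ and $|\Theta_{ak}|\le\gamma$. We show that the penalty only shrinks weak bridges, as the formula of [6] for acyclic graphs suggests. We then show that such shrinkage keeps the matrix well conditioned. Both steps use a decay estimate, proved in Appendix C.

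**Lemma 6 (Decay of the inverse).** Let $A$ be symmetric and invertible, with $|||A|||_\infty\le\kappa$ and $|||A^{-1}|||_\infty\le2$. With distances taken in the graph of $A$, every vertex $a$ satisfies
$$\sum_{x:\ \operatorname{dist}(a,x)>h}|(A^{-1})_{xa}|\le\gamma.$$

**Lemma 7 (Weak bridges shrink).** If $\{a,k\}$ is a weak bridge, then $\widetilde\Theta_{ak}=s_{ak}\Theta_{ak}$ for some $s_{ak}\in[0,1]$.

*Proof.* Let $G'$ be $G$ with this edge deleted, and let $\Theta'$ be $\Theta$ with the two corresponding entries set to zero. Since $|||\Theta'-\Theta|||_\infty\le\gamma$, a Neumann series gives
$$|||(\Theta')^{-1}|||_\infty\le2,\qquad |||(\Theta')^{-1}-\Sigma|||_\infty\le2\gamma.$$
Let $U_a$ and $U_k$ be the balls of radius $h$ in $G'$ around $a$ and $k$. Lemma 6, applied to $\Theta'$, yields
$$\sum_{x\notin U_a}|\Sigma_{ax}|\le3\gamma,\qquad \sum_{y\notin U_k}|\Sigma_{yk}|\le3\gamma.$$

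The only pair of $S$ in $U_a\times U_k$ is $(a,k)$. Any other would give a path from $a$ to $k$ in $G'$ of length at most $2h+1$, and so a cycle of length at most $r$ through $\{a,k\}$. Therefore
$$|(\Sigma Y\Sigma)_{ak}-\Sigma_{aa}\Sigma_{kk}\Delta_{ak}|\le6\gamma\|Y\|_\infty\le\tfrac{27}{64}t\epsilon,$$
where we used (13) and $K_\Gamma\le\kappa^2$. Since $\|R\|_\infty\le t\epsilon/8$,
$$|F_{ak}+\Sigma_{aa}\Sigma_{kk}\Delta_{ak}|\le\tfrac{35}{64}t\epsilon<\tfrac79t\epsilon.$$

If $\widetilde\Theta_{ak}=0$, take $s_{ak}=0$. Otherwise, let $z$ be the sign of $\widetilde\Theta_{ak}$. By (11), $zF_{ak}\ge\frac79t\epsilon$, so $z\Delta_{ak}<0$. This means that $0<z\widetilde\Theta_{ak}<z\Theta_{ak}$. ∎

**Lemma 8 (Stability under shrinkage).** Let $\Theta^s$ be the symmetric matrix with entries $s_{xy}\Theta_{xy}$, where $s_{xy}\in[0,1]$ on weak bridges and $s_{xy}=1$ elsewhere. If $\|\Theta^s-\Theta\|_\infty\le1/8$, then $\Theta^s\succeq\frac12I$.

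*Proof.* We build an approximate inverse one column at a time. Fix a vertex $i$. Let $z$ be the vector $\Sigma e_i$ with the entries at distance greater than $h$ from $i$ set to zero. Then $\|z\|_1\le1$, and Lemma 6 gives $\|\Theta z-e_i\|_1\le\kappa\gamma$.

Take a breadth-first search tree of the component of $i$, rooted at $i$. Let $w_x\in[0,1]$ be the product of the factors $s$ along the tree path from $i$ to $x$. Set $w_x=1$ at the root and outside the component. Define $v_x=w_xz_x$.

Consider an edge $\{x,y\}$ with $z_y\ne0$. There are three cases.

- If it is not a tree edge, it closes a cycle with the tree, of length at most $2h+2=r$. That cycle contains no weak bridge, so $s_{xy}=1$ and $w_y=w_x$.
- If $y$ is the parent of $x$, then $s_{xy}w_y=w_x$.
- If $y$ is a child of $x$, then $s_{xy}w_y=s_{xy}^2w_x$.

Consequently,
$$(\Theta^sv)_x=w_x\Big[(\Theta z)_x-\sum_{y\text{ child of }x}(1-s_{xy}^2)\Theta_{xy}z_y\Big].$$
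Each $y$ has at most one parent, and $(1-s_{xy}^2)|\Theta_{xy}|\le2\|\Theta^s-\Theta\|_\infty\le1/4$. Hence
$$\|\Theta^sv-e_i\|_1\le\kappa\gamma+\tfrac14\le\tfrac12.$$

Collect these vectors $v$, for $i\in V$, as the columns of a matrix $M$. Then $|||M|||_1\le1$ and $|||\Theta^sM-I|||_1\le1/2$. So $\Theta^s$ is invertible with $|||(\Theta^s)^{-1}|||_1\le2$, and it has no eigenvalue in $(-\frac12,\frac12)$. The same argument applies to every matrix on the segment from $\Theta$ to $\Theta^s$. Since $\Theta\succeq I$, continuity of the eigenvalues gives the claim. ∎

**Lemma 9.** We have $\widetilde\Theta\succ\frac14I$.

*Proof.* By Lemma 7, we can write $\widetilde\Theta=\Theta^s+\Delta'+\Delta''$. Here $\Delta'$ is the restriction of $\Delta$ to the edges of $G_r$. The matrix $\Delta''$ is its restriction to the diagonal and to the edges that are neither in $G_r$ nor weak bridges.

By (13) and Lemma 8, $\Theta^s\succeq\frac12I$. By (6) and (A),
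$$|||\Delta'|||_2\le2\sqrt{3\kappa D\nu}=2\sqrt{6\kappa^3D\epsilon}\le2\sqrt{6/800}<0.18.$$
On the support of $\Delta''$ we have $|\Theta_{xy}|>\gamma$, so each row of $\Delta''$ has at most $\kappa/\gamma$ nonzero entries. Thus
$$|||\Delta''|||_2\le\kappa\nu/\gamma=32\kappa^5\epsilon\le0.04.$$
Altogether, $\widetilde\Theta\succeq0.28\,I$. ∎

### 4.3 Proof of Theorem 1

*Case (A).* Let $\mathcal I$ be the set of $t\in[0,1]$ at which (H) holds. It is closed by Lemma 2. At $t=0$ all three inequalities in (H) hold strictly. At every other $t\in\mathcal I$ they also hold strictly, by (13), Lemma 5 and Lemma 9. So $\mathcal I$ is also open in $[0,1]$, and $\mathcal I=[0,1]$.

At $t=1$, Lemmas 3 and 4 give dual feasibility, so $\widehat\Theta=\widetilde\Theta_1$. In particular, $\widehat\Theta$ is supported on $S$. Claim (a) follows from (13), claim (b) from (a) and the support property, and claim (c) from (H).

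*Case (B).* Suppose that $|||\Delta|||_\infty\le\alpha/8$ at some $t>0$. By (10), $F=-\Sigma\Delta\Sigma-F\Delta\Sigma$, and $\|F\Delta\Sigma\|_\infty\le\alpha\mu/8$. Lemma 3 with $Y=\Delta$ gives
$$\|\Delta\|_\infty\le\tfrac98K_\Gamma\epsilon,\qquad |||\Delta|||_\infty\le\tfrac98dK_\Gamma\epsilon<\alpha/8.$$
Since $\Delta=0$ at $t=0$, the same continuity argument carries these bounds to $t=1$. There Lemma 3 gives $\widehat\Theta=\widetilde\Theta_1$. All three claims follow, with $K_\Gamma$ in the diagonal bound. ∎

### 4.4 Proof of Theorem 2

We first construct a block that forces a false edge when $\lambda$ lies in one dyadic interval. We then combine blocks at all scales.

#### 4.4.1 A single block

Fix $q=2^{18}$, and define the $q\times q$ matrices
$$\Lambda=\tfrac78I+\tfrac18\mathbf 1\mathbf 1^T,\qquad P=\Lambda^{-1}=\tfrac87\Big(I-\frac{\mathbf 1\mathbf 1^T}{q+7}\Big).$$
All entries of $P$ are nonzero, $|||P|||_\infty\le3$, and $\|P\mathbf 1\|_1\le8$.

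For an integer $\ell$, let $\theta=1/(8\ell)$. The vertices of the block are
$$A=\{a_1,\dots,a_q\},\qquad B=\{b_1,\dots,b_q\},\qquad \mathcal C=\mathcal C_1\cup\dots\cup\mathcal C_q,$$
where the groups $\mathcal C_j$ are disjoint and have size $\ell$. Let $U$ be the $q\times q\ell$ matrix with $U_{jk}=\theta$ for $k\in\mathcal C_j$, and zero otherwise. Set
$$\Theta^{(\ell)}=\begin{pmatrix}P&0&-PU\\0&P&-PU\\-U^TP&-U^TP&I\end{pmatrix}.$$
The sets $A$ and $B$ are cliques with no edges between them, and both are completely joined to $\mathcal C$. The following lemma is proved in Appendix D.

**Lemma 10.** There is a universal integer $\ell_0\ge2$ such that the following hold for all $\ell\ge\ell_0$.

(a) The matrix $\Theta^{(\ell)}$ is positive definite, has $K_\Theta\le4$ and $K_\Sigma\le q$, and satisfies Assumption 1 with $\alpha=1/2$.

(b) If $\theta/4\le\lambda\le\theta/2$ and $\|\widehat\Sigma-(\Theta^{(\ell)})^{-1}\|_\infty\le\lambda/8$, then the solution of (1) has $\widehat\Theta_{AB}\ne0$.

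#### 4.4.2 Combining the blocks

Let $\ell_1$ be the largest number of the form $2^j\ell_0$ with $2q\ell_1\le d$, so that $\ell_1>d/(4q)$. Take $\Theta^*$ block diagonal, with the following components:

- the blocks $\Theta^{(\ell)}$ for $\ell=\ell_0,2\ell_0,\dots,\ell_1$, which use at most $2d$ vertices in total;
- one pair of variables with unit variances and correlation $1/2$;
- the remaining variables, at least $p/2$ of them, isolated and with variance $v$, a universal constant chosen below.

Each row has at most $d$ nonzero entries. The first inequality of (7) is preserved under direct sums, so $\alpha=1/2$. We have $K_\Sigma\le\max\{q,v\}$, and $K_\Gamma\le16$ by Lemma 1. In the largest block, $a_1$ and $b_1$ have $q\ell_1$ common neighbors, so $D\ge d/4$.

The non-isolated variables have variances at most $2$. By (3) and (4) with $\tau=3$, there is a universal $C_0\ge1$ such that, with probability at least $1-1/p$,
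$$|W_{ij}|\le\delta_0:=C_0\sqrt{\log p/n}\quad\text{for all non-isolated }i,j.\tag{14}$$

Set $v=12C_0$, and fix an isolated vertex $i$. With probability at least $1-e^{-n/16}\ge1-1/p$, we have $\widehat\Sigma_{ii}\ge v/2$. Conditionally on such samples of $X_i$, the entries $\widehat\Sigma_{ij}$ for the other isolated vertices $j$ are independent centered Gaussians with variance at least $v^2/(2n)$. There are at least $p/3$ of them. For large $p$, a standard Gaussian exceeds $\sqrt{\log p}$ with probability at least $p^{-2/3}$. So, except with further probability $\exp(-p^{1/3}/3)\le1/p$,
$$\max_{j\ne i}|\widehat\Sigma_{ij}|\ge v\sqrt{\log p/(2n)}\ge8\delta_0.\tag{15}$$

Assume (14) and (15), and let $\lambda$ be any value for which $E(\widehat\Theta)\subseteq E(\Theta^*)$. Then $\widehat\Theta$ is block diagonal, and by (2) each block solves its own version of (1). Since $(\widehat\Theta^{-1})_{ij}=0$ for $j\ne i$, equations (2) and (15) give $\lambda\ge8\delta_0$. If $n\le d^2\log p/q^2$, this implies
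$$\lambda\ge8q/d\ge1/(32\ell_1).$$

The intervals $[\theta/4,\theta/2]$ of the blocks cover $[1/(32\ell_1),\lambda_0]$, where $\lambda_0=1/(16\ell_0)$. By (14) and Lemma 10(b), a value of $\lambda$ in this range would produce a false edge. Hence $\lambda>\lambda_0$, which proves (a).

For (b), consider the correlated pair $\{x,y\}$. If $\widehat\Theta_{xy}=0$, then $(\widehat\Theta^{-1})_{xy}=0$. Otherwise (2) gives $|(\widehat\Theta^{-1})_{xy}-\widehat\Sigma_{xy}|=\lambda$. In both cases,
$$|(\widehat\Theta^{-1})_{xy}-\tfrac12|\ge\tfrac78\lambda_0.$$
Matrix inversion is continuous at the fixed $2\times2$ block of $\Theta^*$. So the error of $\widehat\Theta$ on this block is at least a universal positive constant. ∎

## 5 Discussion

Under incoherence and bounded scaling, the log-determinant estimator attains the elementwise rate and avoids false edges with a sample size governed by the effective degree $D$. For sub-Gaussian data, order $D^2\log p$ samples suffice on every graph, and this order is necessary in the worst case. Large degrees cost nothing on trees, on graphs of large girth, and on sparse random graphs.

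Several questions remain open. The models of Theorem 2 have large separators but bounded $\omega(G)$, and we do not know whether the term $\omega(G_r)$ can be dropped from Definition 1. The converse concerns the conclusions of Theorem 1 taken together, and does not settle the sample size needed for the elementwise bound alone. Finally, we have not optimized the range $r$ or the powers of $\kappa$ in (9), which matter when $K_\Sigma$ or $K_\Gamma$ grows with the degree.

## Appendix A: Proof of Lemma 1

The matrix $Y=e_ie_i^T\Theta^*$ is supported on $S$, and $\Sigma^*Y\Sigma^*=\Sigma^*e_ie_i^T$. The absolute entries of the latter matrix sum to at most $K_\Sigma$. Viewing matrices as vectors, we have $Y_S=(\Gamma^*_{SS})^{-1}(\Sigma^*Y\Sigma^*)_S$. By symmetry, $|||(\Gamma^*_{SS})^{-1}|||_1=K_\Gamma$. Hence $\sum_j|\Theta^*_{ij}|\le K_\Gamma K_\Sigma$. Also $\kappa\ge|||\Sigma^*\Theta^*|||_\infty=1$.

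Now let $Y$ be any matrix supported on $S$, and put $L=\Sigma^*Y\Sigma^*$. Under Assumption 1, $\|L\|_\infty=\|L_S\|_\infty$. Therefore
$$\|Y\|_\infty=\|\Theta^*L\Theta^*\|_\infty\le K_\Theta^2\|L_S\|_\infty,$$
which shows that $K_\Gamma\le K_\Theta^2$. ∎

## Appendix B: Proof of Proposition 1

(a) In every pair, one vertex has at most $k$ neighbors, and these supply a separator. Orient the edges at the exceptional vertex toward it, and the other edges arbitrarily.

(b) An outerplanar graph contains no subdivision of $K_{2,3}$. So no two vertices are joined by three internally disjoint paths of length at least two, and Menger's theorem gives $\eta_r\le2$. Every subgraph has a vertex with at most two neighbors. Removing such vertices one at a time gives an orientation with out-degrees at most two.

(c) Clearly $\omega(G_r)\le k$. Fix $a\ne b$, and let $T$ be the set of vertices that immediately follow $a$ on a path to $b$ of length between $2$ and $r$. This set is an $r$-separator. Any two distinct $x,x'\in T$ are joined by a path of length at most $2r-2$ that avoids $a$, so the edge $\{a,x\}$ lies in $G_{2r}$. Hence $|T|\le\max\{1,k\}=k$.

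(d) Two distinct cycles of length at most $2r$ with a common vertex span $j\le4r$ vertices and at least $j+1$ edges. The expected number of such vertex sets is
$$O\Big(\sum_{j\le4r}p^j(c/p)^{j+1}\Big)=O(c^{4r+1}/p)=o(1).$$
So with probability tending to one, each vertex lies on at most one such cycle. Now apply (c) with $k=2$. ∎

## Appendix C: Proof of Lemma 6

We use the exponential weights of Combes and Thomas [4]. Let $\Phi$ be the diagonal matrix with
$$\Phi_{xx}=\exp\big(\min\{\operatorname{dist}(a,x),h\}/(5\kappa)\big).$$
If $A_{xy}\ne0$, then $|\Phi_{xx}/\Phi_{yy}-1|\le e^{1/(5\kappa)}-1\le1/(4\kappa)$. Thus $|||\Phi A\Phi^{-1}-A|||_1\le1/4$, and a Neumann series gives $|||\Phi A^{-1}\Phi^{-1}|||_1\le4$. Since $\Phi_{aa}=1$, column $a$ of this bound reads $\sum_x\Phi_{xx}|(A^{-1})_{xa}|\le4$. The sum in the lemma is therefore at most $4e^{-h/(5\kappa)}$, which is at most $\gamma$ by (8). ∎

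## Appendix D: Proof of Lemma 10

Write $\Theta=\Theta^{(\ell)}$ and $\Sigma=\Theta^{-1}$. The $O(\cdot)$ terms below are entrywise, with constants depending only on the fixed number $q$. We take $\ell_0$ large, so that $\theta$ is small.

**Part (a).** We have $|||U|||_\infty=1/8$ and $|||U^T|||_\infty=\theta$, which give $K_\Theta\le4$. The Schur complement of the block indexed by $A\cup B$ is $I-2U^TPU$, and
$$|||2U^TPU|||_\infty\le\theta,\qquad \|2U^TPU\|_\infty\le3\theta^2.$$
So $\Theta\succ0$ and $|||\Sigma_{\mathcal{CC}}|||_\infty\le2$. Block inversion gives
$$\begin{gathered}\Sigma_{\mathcal{CC}}=I+O(\theta^2),\qquad \Sigma_{A\mathcal C}=\Sigma_{B\mathcal C}=U\Sigma_{\mathcal{CC}}=U+O(\theta^2),\\ \Sigma_{AB}=U\Sigma_{\mathcal{CC}}U^T,\qquad \Sigma_{AA}=\Sigma_{BB}=\Lambda+\Sigma_{AB},\end{gathered}\tag{16}$$
with $|||\Sigma_{AB}|||_\infty\le\theta/4$. Since $|||\Lambda|||_\infty=(q+7)/8$, it follows that $K_\Sigma\le q$.

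The set $S^c$ consists of $A\times B$, $B\times A$, and the off-diagonal pairs in $\mathcal C\times\mathcal C$. Let $Y$ be supported on $S$, and put $L=\Sigma Y\Sigma$, so that $\Theta L\Theta$ vanishes on $S^c$. Multiplying its $AB$ block by $\Lambda$ on both sides gives
$$L_{AB}=UL_{\mathcal CB}+L_{A\mathcal C}U^T-UL_{\mathcal{CC}}U^T.$$
Hence $\|L_{AB}\|_\infty\le\frac{17}{64}\|L\|_\infty$, and likewise for $L_{BA}$.

Each row of $\Theta$ indexed by $\mathcal C$ has diagonal entry $1$ and off-diagonal absolute sum at most $6\theta\le1/8$. So for distinct $k,k'\in\mathcal C$, the equation $(\Theta L\Theta)_{kk'}=0$ gives $|L_{kk'}|\le\frac{17}{64}\|L\|_\infty$. Thus $\|L\|_\infty$ is attained on $S$, and the first inequality of (7) holds with $\alpha=1/2$.

**Part (b).** Let $\widetilde\Sigma=\widehat\Theta^{-1}$. By (2), $\|\widetilde\Sigma-\Sigma\|_\infty\le9\theta/16$. Together with (16), this gives
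$$\widetilde\Sigma=\operatorname{diag}(\Lambda,\Lambda,I)+\Xi,\qquad \|\Xi\|_\infty\le2\theta.\tag{17}$$

We first determine the columns of $\widehat\Theta$ indexed by $\mathcal C$, using the columnwise Lasso form of the optimality conditions [2, 7]. Fix $k\in\mathcal C_j$, and let $\beta^{(k)}=-\widehat\Theta_{-k,k}/\widehat\Theta_{kk}$. From $\widetilde\Sigma\widehat\Theta=I$ and (2),
$$\widetilde\Sigma_{-k,-k}\,\beta^{(k)}=\widehat\Sigma_{-k,k}+\lambda Z_{-k,k},\qquad -Z_{-k,k}\in\partial\|\beta^{(k)}\|_1.$$
So $\beta^{(k)}$ is the unique minimizer of the strictly convex function
$$\tfrac12\beta^T\widetilde\Sigma_{-k,-k}\beta-\beta^T\widehat\Sigma_{-k,k}+\lambda\|\beta\|_1.\tag{18}$$

Let $J=\{a_j,b_j\}$. Consider the vector $\beta$ supported on $J$ with
$$\beta_J=(\widetilde\Sigma_{JJ})^{-1}(\widehat\Sigma_{Jk}-\lambda\mathbf 1).$$
By (17), $\widetilde\Sigma_{JJ}=I+O(\theta)$. Since $\theta-\lambda\in[\lambda,3\lambda]$, equation (16) shows that both entries of $\widehat\Sigma_{Jk}-\lambda\mathbf 1$ are within $O(\theta^2)$ of the interval $[\frac78\lambda,\frac{25}8\lambda]$. Hence both entries of $\beta_J$ lie in $[\lambda/2,4\lambda]$. For $x\notin J\cup\{k\}$, equations (16) and (17) give
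$$|\widehat\Sigma_{xk}-\widetilde\Sigma_{xJ}\beta_J|\le\frac\lambda8+\Big(\frac18+4\theta\Big)4\lambda+O(\theta^2)<\lambda.$$
So $\beta$ satisfies the optimality conditions for (18), and $\beta^{(k)}=\beta$. In particular, $\widehat\Theta_{\mathcal{CC}}$ is diagonal. Also $\widehat\Theta_{kk}\ge1/\widetilde\Sigma_{kk}\ge1/2$.

Let $H=A\cup B$ and $Q=(\widetilde\Sigma_{HH})^{-1}$. By the Schur complement formula,
$$Q=\widehat\Theta_{HH}-\sum_{k\in\mathcal C}\widehat\Theta_{kk}\,\beta^{(k)}_H(\beta^{(k)}_H)^T.$$
Suppose that $\widehat\Theta_{AB}=0$. Since $\lambda/2\ge\theta/8$, we then have
$$-\mathbf 1^TQ_{AB}\mathbf 1\ge q\ell\cdot\frac12\Big(\frac\theta8\Big)^2=\frac{q\theta}{1024}=256\,\theta.$$
On the other hand, inverting the $HH$ block of (17) gives $Q_{AB}=-P\,\Xi_{AB}P+O(\theta^2)$. Therefore
$$|\mathbf 1^TQ_{AB}\mathbf 1|\le2\theta\,\|P\mathbf 1\|_1^2+O(\theta^2)\le128\,\theta+O(\theta^2).$$
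For small $\theta$ these two bounds are incompatible, so $\widehat\Theta_{AB}\ne0$. ∎

## References

[1] A. Anandkumar, V. Y. F. Tan, F. Huang and A. S. Willsky. High-dimensional Gaussian graphical model selection: walk summability and local separation criterion. *J. Mach. Learn. Res.*, 13, 2012. arXiv:1107.1270.

[2] O. Banerjee, L. El Ghaoui and A. d'Aspremont. Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. *J. Mach. Learn. Res.*, 9:485–516, 2008.

[3] T. Cai, W. Liu and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *J. Amer. Statist. Assoc.*, 106:594–607, 2011.

[4] J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.*, 34:251–270, 1973.

[5] S. Demko, W. F. Moss and P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.*, 43:491–499, 1984.

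[6] S. Fattahi and S. Sojoudi. Graphical Lasso and thresholding: equivalence and closed-form solutions. *J. Mach. Learn. Res.*, 20, 2019. arXiv:1708.09479.

[7] J. Friedman, T. Hastie and R. Tibshirani. Sparse inverse covariance estimation with the graphical Lasso. *Biostatistics*, 9:432–441, 2008.

[8] P. Graczyk, B. Kołodziejek, H. Nakashima and M. Wilczyński. From graphical Lasso to atomic norms: high-dimensional pattern recovery. arXiv:2506.13353, 2025.

[9] P.-L. Loh and M. J. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. *Ann. Statist.*, 45:2455–2482, 2017.

[10] N. Meinshausen. A note on the Lasso for Gaussian graphical model selection. *Statist. Probab. Lett.*, 78:880–884, 2008.

[11] P. Ravikumar, M. J. Wainwright, G. Raskutti and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. arXiv:0811.3628, 2008; *Electron. J. Statist.*, 5:935–980, 2011.

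[12] A. J. Rothman, P. J. Bickel, E. Levina and J. Zhu. Sparse permutation invariant covariance estimation. *Electron. J. Statist.*, 2:494–515, 2008.

[13] M. Yuan and Y. Lin. Model selection and estimation in the Gaussian graphical model. *Biometrika*, 94:19–35, 2007.
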